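\documentclass[11pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{re}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\title[Sharp widths for the unobserved wall layer]{Sharp Widths for the Unobserved Wall Layer: Interior Nudging of 2D Navier--Stokes Flows with a Quiet Collar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study nudging for the two-dimensional Navier--Stokes equations in a bounded no-slip domain when no data are available in a thin wall layer of width $\delta$. The known unconditional theorems need $\delta=O(G^{-1})$, where $G$ is the Grashof number. For a force of fixed size this means $\delta=O(\nu^2)$. We prove exponential synchronization across much wider layers under two local conditions, both in the units set by $\delta$ and $\nu$: the velocity and its time derivative are small in a collar of width $O(\delta)$ inside the observed region, and the rotational part of the force is small near the wall. Nothing is assumed about the velocity in the unobserved layer or in the bulk. Up to logarithms, the mesh size $H$ and gain $\mu$ need only satisfy $H^{-2},\,\mu/\nu\gtrsim\delta^{-2}+\lambda_1G$. Under the collar condition this admits $\delta\sim G^{-1/2}$. It admits $\delta\sim\nu^{1/2}$ if the force has bounded curl and, in the collar, the velocity and its time derivative are bounded by a fixed multiple of the distance to the wall. Within these two classes of flows both widths are optimal up to constants. Beyond them we construct a steady flow that nudging fails to recover from a generic initial guess, whatever the gain and the mesh.
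\end{abstract}

\maketitle

\section{Introduction}

A forecast of a fluid flow must be corrected by measurements, because its initial state is never known exactly. Such measurements are particularly hard to make next to a solid wall. It is therefore useful to know how wide a wall layer can be left unobserved without losing the flow.

Let $\Omega\subset\R^2$ be a bounded domain with $C^2$ boundary, and let $d(x)=\operatorname{dist}(x,\partial\Omega)$. The reference velocity solves the Navier--Stokes equations
\begin{equation}\label{NSE}
\partial_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p=f,\qquad \dv u=0,\qquad u|_{\partial\Omega}=0.
\end{equation}
Data $I_Hu$ of resolution $H$ are collected in a region $\Omega_0\supset\{d>\delta\}$. The algorithm of Azouani, Olson and Titi \cite{AOT} starts from an arbitrary guess $v_0$ and solves
\begin{equation}\label{DA}
\partial_tv+(v\cdot\nabla)v-\nu\Delta v+\nabla\tilde p=f+\mu I_H(u-v),\qquad \dv v=0,\qquad v|_{\partial\Omega}=0.
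\end{equation}

Fang and Pakzad \cite[Theorem 4.1]{FP} prove that $\|u-v\|_{L^2}\to0$ if
\begin{equation}\label{FP}
4C_1^2\mu H^2\le\nu,\qquad \mu\ge4G^2\nu\lambda_1,\qquad \delta\le C_1H/C_p .
\end{equation}
Here $G$ is the Grashof number, $\lambda_1$ is the first Stokes eigenvalue, and $C_1$ and $C_p$ are the interpolation and Hardy constants. They interpret \eqref{FP} as the scaling $\delta\lesssim\nu^{1/2}$, and they ask for examples in which synchronization fails when $\delta\gg\nu^{1/2}$. That scaling treats $\mu$ as fixed. Taken together, the three conditions force
\[
\delta\le\frac1{4C_pG\sqrt{\lambda_1}},
\]
which is $O(\nu^2)$ for a force of fixed size.

\subsection*{Results in this paper}
We call $\{\delta<d<R\delta\}$ the \emph{collar}, where $R$ is a constant depending only on $\Omega$. The collar lies in the observed region. We call it \emph{quiet} if $\delta|u|/\nu$ and $\delta^3|\partial_tu|/\nu^2$ eventually stay below a fixed small constant there.

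Theorem \ref{main} shows that a thin layer behind a quiet collar needs no data, provided the force near the wall is small in the same units, up to a curl-free field. In particular, it gives the following sufficient sizes, for large $G$ and in units with $\nu=\lambda_1=1$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
 & $\delta$ & $H$ & $\mu$\\ \hline
\cite{FP}, all flows & $G^{-1}$ & $G^{-1}$ & $G^2$\\
Theorem \ref{main}, flows with a quiet collar & $G^{-1/2}$ & $G^{-1/2}/\log G$ & $G\log^2G$\\ \hline
\end{tabular}
\end{center}
A smoother force permits a wider layer. Suppose that $|u|\le Sd$ and $|\partial_tu|\le S^2d$ in the collar, and that $|\curl f|\le S^2$ near the wall. Then a thin layer with $\delta\le c(\nu/S)^{1/2}$ can be left unobserved, given a sufficiently fine mesh and large gain. For fixed $S$ this is the $\nu^{1/2}$ law proposed in \cite{FP}.

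Theorem \ref{fail} gives a steady flow, hidden in the unobserved region, that \eqref{DA} fails to recover from a generic initial guess. The same flow works for every gain and every mesh. It shows that the widths $G^{-1/2}$ and $(\nu/S)^{1/2}$ are optimal in their respective classes (Corollary \ref{sharp}), and it supplies the counterexample requested in \cite{FP}.

Theorem \ref{main} also has an unconditional alternative that contains \eqref{FP}. That alternative is only a rearrangement of the proof in \cite{FP}. The improved exponents require the collar condition.

\subsection{Earlier work on nudging with local data}
With data on the whole domain, \cite{AOT} requires $H^{-2}\gtrsim\lambda_1G^2$ for no-slip walls. For periodic flows it requires only $H^{-2}\gtrsim\lambda_1G$, up to a logarithm. Biswas, Bradshaw and Jolly \cite{BBJ} recover sufficiently analytic periodic flows from a subdomain, up to a prescribed error. Their Theorem 2.2 gives exact recovery with no-slip walls for $\delta\sim(G\sqrt{\lambda_1})^{-1}$, the same order as in \cite{FP}. Del Sarto and Priyasad \cite{DP} treat the complementary problem of boundary data with Navier slip, and verify their criterion for small forces or large viscosity.

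Conditions on the observed part of the flow were introduced by Biswas and Price \cite{BP} and developed in \cite{BB}. They concern $H^1$-type norms of data covering the whole domain. If one assumes a bound on $\nabla u$ everywhere, in the manner of \cite{GNT}, then the width $(\nu/\|\nabla u\|_\infty)^{1/2}$ follows at once from the energy estimate. Our task is to do without such information inside the layer and in the bulk. In simulations of three-dimensional channel flow, Wang and Zaki \cite{WZ} found that an unobserved wall layer synchronizes up to about thirty viscous units. The viscous unit is $(\nu/S)^{1/2}$, with $S$ the mean wall shear.

The proofs adapt several known ideas. The induction from long stretches of wall to short ones follows Ladyzhenskaya and Solonnikov \cite{LS}, and weighted energy estimates in a strip were developed by Zelik \cite{Ze}. Local Stokes estimates at a wall contain a pressure term \cite{Se} that cannot be dropped in general \cite{Ka}. Here the collar allows us to absorb it. In the bulk we use the level-set method of De Giorgi and Stampacchia. The counterexample starts from Vishik's unstable vortex \cite{Vi}, as truncated in \cite{ABC}, and like \cite{ABC} we treat viscosity as a perturbation.

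\subsection*{Organization of this paper}
Section \ref{S2} lists the results we quote. Section \ref{S3} describes the observations and the geometry near the wall. Section \ref{S4} proves synchronization, and Section \ref{S5} proves failure and optimality. Section \ref{S6} records what remains open.

\section{Preliminaries}\label{S2}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, and $\nabla^\perp=(-\partial_2,\partial_1)$. The spaces $L^2_\sigma$ and $V$ are the closures in $L^2$ and $H^1$ of the smooth, compactly supported, divergence-free fields. The Stokes operator is $A$. Throughout, $f\in L^\infty(0,\infty;L^2(\Omega))$ and
\[
G=\frac{\operatorname{ess\,sup}_t\|f(t)\|}{\nu^2\lambda_1}.
\]
For $\phi\in H^1_0(\Omega)$ we use the inequalities of Hardy, Ladyzhenskaya and Faber--Krahn:
\begin{equation}\label{ineq}
\|\phi/d\|\le C_p\|\nabla\phi\|,\qquad
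\|\phi\|_{L^4}^2\le\sqrt2\,\|\phi\|\|\nabla\phi\|,\qquad
\|\phi\|^2\le|\{\phi\ne0\}|\,\|\nabla\phi\|^2 .
\end{equation}

\begin{thm}[{\cite[Chapter III]{Te}}]\label{2D}
For $u_0\in L^2_\sigma$, problem \eqref{NSE} has a unique solution in $C([0,\infty);L^2_\sigma)\cap L^2_{\rm loc}([0,\infty);V)$. It is strong for $t>0$, and up to $t=0$ if $u_0\in V$. For each $T>0$,
\[
\limsup_{t\to\infty}\Big(\|\nabla u(t)\|^2+\int_{t-T}^t\big(\|u\|_{H^2}^2+\|\partial_tu\|^2+\|\nabla p\|^2\big)\Big)<\infty .
\]
Moreover, $\limsup_{t\to\infty}t^{-1}\int_0^t\|\nabla u\|^2\le\nu^2\lambda_1G^2$.
\end{thm}

The statements on existence, uniqueness and regularity also hold for \eqref{DA}, whose feedback is a bounded linear operator on $L^2$.

\begin{thm}[Stokes estimates]\label{Stokes}
\emph{(i)} \cite{So,Fr} Let $q\in\{4/3,2\}$. A strong solution of $\partial_tU-\Delta U+\nabla\Pi=h$, $\dv U=0$ in $\Omega\times(0,T)$, with zero initial and boundary values, satisfies
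\[
\|\partial_tU\|_{L^q}+\|\nabla^2U\|_{L^q}+\|\nabla\Pi\|_{L^q}\le C\|h\|_{L^q},
\]
with norms over $\Omega\times(0,T)$. The constant is independent of $T$, and hence is unchanged when $\Omega$ is dilated.

\emph{(ii)} Let $B'\Subset B$ be concentric discs, and let $-\Delta U+\nabla\Pi=h+\dv F$, $\dv U=0$ in $B$. With constants depending on the radii,
\begin{align*}
\|\nabla U\|_{L^2(B')}&\le C\big(\|h\|_{L^2(B)}+\|F\|_{L^2(B)}+\|U\|_{L^2(B)}\big),\\
\|\nabla^2U\|_{L^2(B')}+\|\nabla\Pi\|_{L^2(B')}&\le C\big(\|h\|_{L^2(B)}+\|U\|_{L^2(B)}\big)\qquad\text{if }F=0 .
\end{align*}
\end{thm}

Part (ii) is interior regularity for the biharmonic equation satisfied by the stream function.

For $m\ge2$, let $L^2_m$ be the space of functions in $L^2(\R^2)$ that are invariant under rotation by $2\pi/m$. For $\eta\in L^2_m$, let $w[\eta]$ be its Biot--Savart velocity, normalized to have the same symmetry.

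\begin{thm}[{\cite{Vi}, \cite[Section 2.2 and Proposition 2.2]{ABC}}]\label{vortex}
There are $m\ge2$ and a smooth, compactly supported circular flow $\bar u=b(|x|)x^\perp$, with vorticity $\bar\omega$, such that the operator
\[
\eta\mapsto-\bar u\cdot\nabla\eta-w[\eta]\cdot\nabla\bar\omega
\]
on $L^2_m$ has an eigenvalue with positive real part. The map $\eta\mapsto w[\eta]\cdot\nabla\bar\omega$ is compact on $L^2_m$.
\end{thm}

\begin{prop}[{Backward uniqueness, \cite[Chapter III, \S6]{Te}}]\label{BU}
Let $z\in L^\infty(0,T;V)\cap L^2(0,T;D(A))$ satisfy $\|\partial_tz+Az\|\le k(t)\|\nabla z\|$ with $k\in L^2(0,T)$. If $z(T)=0$, then $z\equiv0$.
\end{prop}

\section{Observation Region and Boundary Patches}\label{S3}

Put $\Sigma_a=\{x\in\Omega:d(x)<a\}$. The observed region is an open set $\Omega_0\subset\Omega$ containing $\{d>\delta\}$. This is the geometry in which Hardy's inequality is applied in \cite{FP}. As in the proof given there, $I_H$ is an orthogonal projection of $L^2(\Omega_0)^2$, its values are extended by zero, and
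\[
\|\phi-I_H\phi\|_{L^2(\Omega_0)}\le C_1H\|\nabla\phi\|\qquad(\phi\in V).
\]
Cell averages on a shape-regular mesh are an example. Orthogonality and Hardy's inequality give
\begin{equation}\label{obs}
\|\phi\|^2_{L^2(\Omega_0)}\le\|I_H\phi\|^2+C_1^2H^2\|\nabla\phi\|^2,\qquad
\|\phi\|^2_{L^2(\Omega\setminus\Omega_0)}\le C_p^2\delta^2\|\nabla\phi\|^2 .
\end{equation}

\subsection*{Patches and weights}
In the proof we dilate $\Omega$ until its diameter $L$ is at least a large number $L_0$, which depends only on its shape. Arc length $s$ and distance $d$ are then $C^1$ coordinates on each component of $\Sigma_5$. The metric is $(1-k(s)d)^2\,\mathrm ds^2+\mathrm dd^2$, with curvature $|k|\le1/100$, and $d$ is $C^2$ there.

Choose finitely many points $x_j\in\partial\Omega$, with coordinates $s_j$, spaced between $1/2$ and $1$ apart along each component. Set
\[
D_j=\{|s-s_j|<1,\ 0<d<1\},\qquad D_j^*=\{|s-s_j|<4,\ 0<d<4\}.
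\]
For $L_0$ large, $D_j\subset B(x_j,2)$ and $\Omega\cap B(x_j,3)\subset D^*_j$. These patches are uniformly Lipschitz and have bounded overlap, and the $D_j$ cover $\Sigma_1$. A disc of radius $r\ge1$ contains at most $Cr$ of the points $x_j$. From now on, $C$ and $c$ denote positive constants that depend only on the shape of $\Omega$.

For $r\ge1$ let
\[
\rho_i(x)=\exp\Big(-\sqrt{1+|x-x_i|^2/r^2}\Big).
\]
These weights increase with $r$ and are at most $1$. Uniformly in $r$,
\begin{equation}\label{weights}
|\nabla\rho_i|+|\Delta\rho_i|\le\frac Cr\rho_i,\qquad
c\le\frac{\rho_i}{\rho_i(x_j)}\le C\ \text{ on }D_j^*,\qquad
\sum_j\rho_i(x_j)\le Cr .
\end{equation}
Define the seminorms
\[
[\phi]_q=\max_i\ \limsup_{t\to\infty}\Big(\int_{t-1}^t\int_{\Sigma_1}\rho_i|\phi|^q\Big)^{1/q}.
\]
They depend on $r$, obey H\"older's inequality, and satisfy $[1]_q\le Cr^{1/q}$.

\section{Rigorous Analysis I: Synchronization}\label{S4}

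Set
\[
\kappa_0^2=\delta^{-2}+\lambda_1G,\qquad \kappa=\kappa_0\log\big(2+\kappa_0^2/\lambda_1\big).
\]

\begin{thm}\label{main}
Let $\Omega\subset\R^2$ be a bounded $C^2$ domain. There are positive constants $R,\delta_0,\eps_0,C_*$, depending only on $\Omega$, with the following property. Let $\Omega_0$ and $I_H$ be as in Section \ref{S3}, and let $u$ and $v$ solve \eqref{NSE} and \eqref{DA} with arbitrary $u_0,v_0\in L^2_\sigma$. Then $\|u-v\|\to0$ exponentially in each of the following cases.

\smallskip
\noindent\emph{(A)} $\displaystyle\gamma_0:=\min\Big\{\mu,\ \frac{\nu}{2(C_1^2H^2+C_p^2\delta^2)}\Big\}>\nu\lambda_1G^2$.

\smallskip
\noindent\emph{(B)} We have $0<\delta\le\delta_0$ and
\begin{equation}\label{par}
\mu\ge C_*\nu\kappa^2,\qquad C_*C_1^2H^2\kappa^2\le1 .
\end{equation}
In addition, for almost all sufficiently large $t$,
\begin{equation}\label{Q1}
\frac\delta\nu|u|+\frac{\delta^3}{\nu^2}|\partial_tu|\le\eps_0\qquad\text{a.e. in }\{\delta<d<R\delta\},
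\end{equation}
and some measurable field $g(x,t)$ satisfies
\begin{equation}\label{Q2}
\curl g=\curl f\ \text{ in }\Sigma_{R\delta},\qquad
\sup_x\frac{\delta^2}{\nu^2}\|g(t)\|_{L^2(B(x,\delta)\cap\Sigma_{R\delta})}\le\eps_0 .
\end{equation}

\smallskip
In case \emph{(B)} there is a time $t_1$, independent of $v_0$, $\mu$ and $I_H$, such that
\begin{equation}\label{rate}
\|(u-v)(t)\|\le\exp\Big(-\frac{\nu(t-t_1)}{4C_p^2\delta^2}\Big)\|(u-v)(t_1)\|\qquad(t\ge t_1).
\end{equation}
\end{thm}

\begin{re}[The hypotheses]\label{force}
Conditions \eqref{FP} give $\gamma_0=\mu$ and imply (A). Neither case bounds $\mu$ from above, and (B) allows $\delta\gg H$.

Condition \eqref{Q2} holds with $g=f$ if $\delta^2\lambda_1G\le\eps_0$. It also holds if
\[
\delta^4\|\curl f\|_{L^\infty(\Sigma_{R\delta})}\le c\nu^2 .
\]
To see this, solve $\Delta\phi=\curl f$ with $\phi\in H^1_0(\Sigma_{R\delta})$ and put $g=\nabla^\perp\phi$. For $\delta\le\delta_0$ the barrier $d(R\delta-d)$ has Laplacian at most $-1$, so $|\phi|\le R^2\delta^2\|\curl f\|_\infty$. Caccioppoli's inequality then bounds the norm of $g$ in \eqref{Q2} by $CR^2\delta^2\|\curl f\|_\infty$.
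\end{re}

In both cases the error $e=u-v$ satisfies
\begin{equation}\label{error}
\frac12\frac{d}{dt}\|e\|^2+\nu\|\nabla e\|^2+\mu\|I_He\|^2=-((e\cdot\nabla)u,e)\le\int_\Omega|\nabla u||e|^2 .
\end{equation}

\begin{proof}[Proof in case \emph{(A)}]
We follow \cite{FP}. By \eqref{ineq}, the right side of \eqref{error} is at most $\frac\nu2\|\nabla e\|^2+\nu^{-1}\|\nabla u\|^2\|e\|^2$. By \eqref{obs}, $\frac\nu2\|\nabla e\|^2+\mu\|I_He\|^2\ge\gamma_0\|e\|^2$. Gr\"onwall's inequality and Theorem \ref{2D} give
\[
\limsup_{t\to\infty}t^{-1}\log\|e(t)\|\le\nu\lambda_1G^2-\gamma_0<0 .\qedhere
\]
\end{proof}

The rest of this section proves case (B). We first show that $u$ eventually becomes small inside the unobserved layer, however large it is initially. We then bound $\nabla u$ in the bulk and return to \eqref{error}.

\subsection{Normalization and estimates in the collar}
Let $\theta\in(0,1/4]$ be a constant, to be fixed in Lemma \ref{pressure}. Put $R=5/\theta$ and $\delta_0=\theta\operatorname{diam}(\Omega)/L_0$. Take $\delta/\theta$ as the unit of length and $\delta^2/(\theta^2\nu)$ as the unit of time. Then $\nu=1$, the domain has diameter $L\ge L_0$, and the collar is $\{\theta<d<5\}$. Write $D_j'=D_j^*\cap\{d>2\theta\}$.

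The field $\nabla p+g-f$ is curl-free in $\Sigma_5$. On each $D_j^*$ it is therefore the gradient of a function $P$, determined up to a function of time, and
\begin{equation}\label{local}
\partial_tu-\Delta u+(u\cdot\nabla)u+\nabla P=g .
\end{equation}

Every point of $D_j'$ is the center of a disc of radius $\theta$ contained in the collar. On that disc, at a fixed time, regard \eqref{local} as a steady Stokes system. Apply the first estimate of Theorem \ref{Stokes}(ii) with $h=g-\partial_tu$ and $F=-u\otimes u$. Then apply the second on a smaller disc, with $h=g-\partial_tu-(u\cdot\nabla)u$. For $\eps_0\le1$, conditions \eqref{Q1} and \eqref{Q2} yield
\begin{equation}\label{collar}
\|u\|_{L^\infty(D_j')}+\|u\|_{H^2(D_j')}+\|\partial_tu\|_{L^2(D_j')}+\|\nabla P\|_{L^2(D_j')}+\|g\|_{L^2(D_j^*)}\le\eps
\end{equation}
for all $j$ and almost all large $t$, where $\eps=C(\theta)\eps_0$. We choose $\eps_0$ after $\theta$, so $\eps\le1$ may be taken as small as needed.

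\subsection{The pressure in the unobserved layer}
Let $N=|\partial_tu|+|\nabla^2u|+|\nabla P|$.

\begin{lem}\label{pressure}
If $\theta$ is small enough, depending only on the shape of $\Omega$, then for $q\in\{4/3,2\}$ and all $r\ge1$,
\[
[N]_q\le C\big([\,|u||\nabla u|\,]_q+[\nabla u]_q+\eps r^{1/q}\big).
\]
\end{lem}

\begin{proof}
The constants in this proof do not depend on $\theta$. Fix $j$ and a large time $t$. On $D_j^*$ write $u=\nabla^\perp\psi$, with $\psi=0$ on the wall. Normalize $P$ to have mean zero on $D_j'$.

Take a smooth cutoff $\zeta$, with spatial support in $B(x_j,3)$, that vanishes at time $t-2$ and equals $1$ on $B(x_j,2)\times(t-1,t)$. Put
\[
U=\nabla^\perp(\zeta\psi)=\zeta u+\psi\nabla^\perp\zeta,\qquad \Pi=\zeta P .
\]
Then $U$ is divergence-free in $\Omega$, vanishes on $\partial\Omega$ and at time $t-2$, and satisfies
\begin{equation}\label{cut}
\partial_tU-\Delta U+\nabla\Pi=\zeta\big(g-(u\cdot\nabla)u\big)+\partial_t\psi\,\nabla^\perp\zeta+P\nabla\zeta+E .
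\end{equation}
Here $E$ vanishes outside $D_j^*$, and $|E|\le C(|\psi|+|u|+|\nabla u|)$. Integrating along normals from the wall gives $\|E\|_{L^q}\le C\|\nabla u\|_{L^q(D_j^*)}$.

The two middle terms of \eqref{cut} are small because the layer is thin. First, $|\partial_t\psi|$ is bounded by the integral of $|\partial_tu|$ along the normal. Split this integral at $d=2\theta$, and use H\"older's inequality and \eqref{collar}:
\[
\|\partial_t\psi\|_{L^q(D_j^*)}\le C\theta^{1-1/q}\|\partial_tu\|_{L^q(D_j^*\cap\Sigma_1)}+C\eps .
\]
Second, Poincar\'e's inequality and \eqref{collar} give $\|P\|_{L^q(D_j')}\le C\eps$. For $d<2\theta$,
\[
|P(s,d)|\le|P(s,d+2\theta)|+\int_0^{4\theta}|\nabla P(s,\sigma)|\,\mathrm d\sigma .
\]
Therefore
\[
\|P\|_{L^q(D_j^*)}\le C\theta\|\nabla P\|_{L^q(D_j^*\cap\Sigma_1)}+C\eps .
\]

Apply Theorem \ref{Stokes}(i) to \eqref{cut}, using \eqref{collar} on $D_j^*\setminus\Sigma_1$. Since $1-1/q\ge1/4$,
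\[
\int_{t-1}^t\int_{D_j}N^q\le C\int_{t-2}^t\int_{D_j^*\cap\Sigma_1}\big(\theta^{1/4}N+|u||\nabla u|+|\nabla u|\big)^q+C\eps^q .
\]
Multiply by $\rho_i(x_j)$, sum over $j$ using \eqref{weights}, and let $t\to\infty$:
\[
[N]_q\le C\big(\theta^{1/4}[N]_q+[\,|u||\nabla u|\,]_q+[\nabla u]_q+\eps r^{1/q}\big).
\]
By Theorem \ref{2D}, $[N]_q$ is finite. Fix $\theta$ so that $C\theta^{1/4}\le1/2$ for both values of $q$, and absorb the first term.
\end{proof}

\subsection{Energy transport along the wall}

\begin{prop}\label{layer}
If $\eps$ is small enough, then
\[
\max_j\ \limsup_{t\to\infty}\|\nabla u(t)\|_{L^2(D_j)}\le C\eps .
\]
\end{prop}

\begin{proof}
Define
\[
y(r)=\max_i\ \limsup_{t\to\infty}\int_{\Sigma_1}\rho_i|u(t)|^2+[\nabla u]_2^2 .
\]
This function is nondecreasing in $r$, and it is bounded by Theorem \ref{2D}.

\emph{Step 1: a weighted energy inequality.} In $\Sigma_2$ split $P=P_0+P_1$, where
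\[
P_0(s)=\int_1^2P(s,\sigma)\,\mathrm d\sigma .
\]
Both $\nabla P_0$ and $P_1$ are independent of the additive constant in $P$, so they are single-valued on $\Sigma_2$. They satisfy
\begin{equation}\label{P01}
|\nabla P_0|\le C\int_1^2|\nabla P(s,\sigma)|\,\mathrm d\sigma,\qquad
|P_1(s,d)|\le\int_{\min\{d,1\}}^2|\nabla P(s,\sigma)|\,\mathrm d\sigma .
\end{equation}

Let $\chi$ be a smooth function of $d$, with values in $[0,1]$, equal to $1$ for $d\le1$ and to $0$ for $d\ge2$. Write $\rho=\rho_i$ and test \eqref{local} with $\rho\chi u$:
\begin{multline*}
\frac12\frac d{dt}\int\rho\chi|u|^2+\int\rho\chi|\nabla u|^2\\
=\frac12\int|u|^2\Delta(\rho\chi)+\int\Big(\frac{|u|^2}2+P_1\Big)u\cdot\nabla(\rho\chi)+\int\rho\chi\,(g-\nabla P_0)\cdot u .
\end{multline*}
By \eqref{weights}, \eqref{collar} and \eqref{P01}, the region $\{1<d<2\}$ contributes at most $C\eps^2r$ to the right side. The same estimates give $\int_{\Sigma_1}\rho|g-\nabla P_0|^2\le C\eps^2r$.

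Put $X=\int\rho\chi|u|^2$ and $Z=\int_{\Sigma_1}\rho|\nabla u|^2$. The no-slip condition gives $\int_{\Sigma_1}\rho|u|^2\le CZ$, and so $X\le CZ+C\eps^2r$. By Young's inequality,
\[
X'+cX+Z\le C\eps^2r+\frac Cr\int_{\Sigma_1}\rho\big(|u|^2+|u|^3+|P_1||u|\big).
\]
Gr\"onwall's inequality bounds $\limsup X$ by a constant times the upper limit of the integrals of the right side over $(t-1,t)$. Integrating over $(t-1,t)$ then gives the same bound for $\limsup\int_{t-1}^tZ$. Hence
\begin{equation}\label{y1}
y\le C\eps^2r+\frac Cr\Big([u]_2^2+[u]_2[u]_4^2+[P_1]_{4/3}[u]_4\Big).
\end{equation}

\emph{Step 2: the flux terms.} The weight centered at $x_j$ shows that $\limsup_t\|u\|^2_{L^2(D_j)}\le Cy$ for each $j$. Since $u$ vanishes on the wall,
\[
\|u\|^4_{L^4(D_j)}\le C\|u\|^2_{L^2(D_j)}\|\nabla u\|^2_{L^2(D_j)} .
\]
Summing with weights gives $[u]_4\le Cy^{1/2}$. We also have $[u]_2\le y^{1/2}$ and
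\[
[\,|u||\nabla u|\,]_{4/3}\le[u]_4[\nabla u]_2\le Cy,\qquad
[\nabla u]_{4/3}\le[1]_4[\nabla u]_2\le Cr^{1/4}y^{1/2}.
\]
By \eqref{P01}, \eqref{collar} and Lemma \ref{pressure},
\[
[P_1]_{4/3}\le C\big([N]_{4/3}+\eps r^{3/4}\big)\le C\big(y+r^{1/4}y^{1/2}+\eps r^{3/4}\big).
\]
Thus \eqref{y1} becomes
\[
y\le C\big(\eps^2r+r^{-1}y^{3/2}+r^{-3/4}y+\eps r^{-1/4}y^{1/2}\big).
\]
The third term can be absorbed for large $r$, and the fourth by Young's inequality. So there are $r_0,K\ge1$, depending only on the shape of $\Omega$, such that
\begin{equation}\label{SV}
y(r)\le K\Big(\eps^2r+\frac{y(r)^{3/2}}r\Big)\qquad(r\ge r_0).
\end{equation}

\emph{Step 3: descent in $r$.} Assume that $32K^3\eps^2\le1$. Suppose that $r\ge r_0$ and $y(r)\le r^2/(4K^2)$. Then \eqref{SV} gives $y(r)\le2K\eps^2r$, and consequently
\[
y(r/2)\le2K\eps^2r\le\frac{(r/2)^2}{4K^2}\qquad\text{if }r\ge2r_0 .
\]
Because $y$ is bounded, the supposition holds for $r=2^nr_0$ with $n$ large. Descending from there, we obtain $y(r_0)\le2K\eps^2r_0\le C\eps^2$.

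\emph{Step 4: a bound at every time.} Take $r=r_0$. Agmon's inequality and interpolation of $H^1$ between $L^2$ and $H^2$ give
\[
\big\||u||\nabla u|\big\|_{L^2(D_j)}\le C\|u\|_{L^2(D_j)}\|u\|_{H^2(D_j)} .
\]
By Step 3, $[\,|u||\nabla u|\,]_2\le C\eps([N]_2+\eps)$. For small $\eps$, Lemma \ref{pressure} with $q=2$ now yields $[N]_2\le C\eps$. The embedding
\[
L^2(t-1,t;H^2(D_j))\cap H^1(t-1,t;L^2(D_j))\subset C([t-1,t];H^1(D_j))
\]
has a uniform constant, which completes the proof.
\end{proof}

\subsection{Vorticity in the bulk}
The collar also shields the bulk from the vorticity produced at the wall. In the present units, put
\[
\Gamma=1+\operatorname{ess\,sup}_t\|f(t)\|,\qquad \mathcal L=\log(\Gamma L),\qquad
\|\phi\|_{\rm ul}=\sup_x\|\phi\|_{L^2(B(x,1))}.
\]
Functions on $\Omega$ are extended by zero. We may assume that $\mathcal L\ge1$.

\begin{prop}\label{bulk}
For almost all large $t$ there is a function $a\ge0$ such that
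\[
|\nabla u(t)|\le C\Gamma\mathcal L^2+a,\qquad \|a\|_{\rm ul}\le C\mathcal L .
\]
\end{prop}

\begin{proof}
Let $\omega=\curl u$, $\beta=1-\chi$ and $\xi=\beta\omega$. Locally in time, $\xi\in L^2H^1_0$ and $\partial_t\xi\in L^2H^{-1}$, and
\[
\partial_t\xi+u\cdot\nabla\xi-\Delta\xi=\beta\curl f-2\dv(\omega\nabla\beta)+\omega(\Delta\beta+u\cdot\nabla\beta).
\]
For $k>0$, test with $\varphi_k=\operatorname{sgn}(\xi)(|\xi|-k)_+$. The transport term vanishes. The derivatives of $\beta$ are supported in $\mathcal A=\{1\le d\le2\}$, where $|u|\le1$. Hardy's inequality gives $\|\varphi_k\|_{L^2(\mathcal A)}\le C\|\nabla\varphi_k\|$. Therefore
\[
\frac12\frac d{dt}\|\varphi_k\|^2+\|\nabla\varphi_k\|^2\le C\Big(\|f\|+\|\omega\|_{L^2(\mathcal A\cap\{|\omega|>k\})}\Big)\|\nabla\varphi_k\| .
\]

By \eqref{collar} and Trudinger's inequality on each $D_j'$, we have $\int_{\mathcal A}\exp|\omega|\le CL$. Hence $\int_{\mathcal A\cap\{|\omega|>k\}}\omega^2\le CL\exp(-k/2)$. For $k\ge k_0:=2\log L$ it follows that
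\begin{equation}\label{level}
\frac d{dt}\|\varphi_k\|^2+\|\nabla\varphi_k\|^2\le C_0\Gamma^2,
\end{equation}
where $C_0$ depends only on the shape of $\Omega$.

Let $Y(k)=\limsup_{t\to\infty}\|\varphi_k\|^2$. The last inequality in \eqref{ineq} and \eqref{level} give $Y(k_0)\le C_0\Gamma^2|\Omega|$. Since $|\{\varphi_{k+h}\neq0\}|\le h^{-2}\|\varphi_k\|^2$, they also give
\[
Y(k+h)\le C_0\Gamma^2h^{-2}\,Y(k)\qquad(k\ge k_0,\ h>0).
\]
Take $h^2=2C_0\Gamma^2$. After at most $C\mathcal L$ steps we reach a level $k\le C\Gamma\mathcal L$ with $Y(k)<1$. Write $\omega=\omega_1+\omega_2$, where $\omega_1=\xi-\varphi_k$ and $\omega_2=\varphi_k+\chi\omega$. By Proposition \ref{layer} and \eqref{collar}, for almost all large $t$,
\[
\|\omega_1\|_{L^\infty}\le C\Gamma\mathcal L,\qquad \|\omega_2\|_{\rm ul}\le C .
\]

The zero extension of $u$ belongs to $H^1(\R^2)$, so $\nabla u=\mathcal R\omega$ with $\mathcal R=\nabla\nabla^\perp\Delta^{-1}$. This Calder\'on--Zygmund operator has kernel $O(|x|^{-2})$, and its norm on $L^m(\R^2)$ is at most $Cm$ for $m\ge2$.

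To estimate $\mathcal R\omega_2$ on a unit disc, use the $L^2$ bound for the part of $\omega_2$ within distance $4$ of its center. For the rest, sum the kernel bound over at most $CL^2$ unit squares. This gives $\|\mathcal R\omega_2\|_{\rm ul}\le C\log L$.

For $\omega_1$, take $m=3\mathcal L$. Then $|\Omega|^{1/m}\le C$, so $\|\mathcal R\omega_1\|_{L^m}\le M:=C\Gamma\mathcal L^2$. Consequently
\[
\int_{\{|\mathcal R\omega_1|>3M\}}|\mathcal R\omega_1|^2\le3^{2-m}M^2\le9M^2(\Gamma L)^{-3}\le C .
\]
The function $a=|\mathcal R\omega_2|+|\mathcal R\omega_1|\mathbf 1_{\{|\mathcal R\omega_1|>3M\}}$ has the required properties.
\end{proof}

\subsection{Decay of the error}

\begin{proof}[Proof of Theorem \ref{main} in case \emph{(B)}]
Choose $t_1$ so that Propositions \ref{layer} and \ref{bulk} give their bounds for almost all $t\ge t_1$. Neither proposition involves $v$. Near the wall, for small $\eps$,
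\[
\int_{\Sigma_1}|\nabla u||e|^2\le\sum_j\|\nabla u\|_{L^2(D_j)}\|e\|^2_{L^4(D_j)}\le C\eps\|\nabla e\|^2\le\frac14\|\nabla e\|^2 .
\]
Cover $\{d\ge1\}$ by the lattice squares $Q$ of side $1/4$ that meet it. They lie in $\{d>1/2\}\subset\Omega_0$. On each of them,
\[
\int_Qa|e|^2\le C\mathcal L\|e\|_{L^2(Q)}\|e\|_{H^1(Q)} .
\]
Summing and using Young's inequality, we get
\[
\int_{\{d\ge1\}}|\nabla u||e|^2\le\frac14\|\nabla e\|^2+C\Gamma\mathcal L^2\|e\|^2_{L^2(\Omega_0)} .
\]

Now return to the original units. We have $\Gamma\theta^2/\delta^2=\theta^2\delta^{-2}+\lambda_1G\le\kappa_0^2$ and $\mathcal L\le C\log(2+\kappa_0^2/\lambda_1)$. Thus \eqref{error} gives
\[
\frac12\frac d{dt}\|e\|^2+\frac\nu2\|\nabla e\|^2+\mu\|I_He\|^2\le C\nu\kappa^2\|e\|^2_{L^2(\Omega_0)} .
\]
Let $\gamma=\nu/(4C_p^2\delta^2)$, so that $\gamma\le C\nu\kappa^2$. Add $\gamma\|e\|^2$ to both sides and use both parts of \eqref{obs}:
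\[
\frac12\frac d{dt}\|e\|^2+\gamma\|e\|^2+\frac\nu4\|\nabla e\|^2+\mu\|I_He\|^2\le C_2\nu\kappa^2\big(\|I_He\|^2+C_1^2H^2\|\nabla e\|^2\big),
\]
where $C_2$ depends only on $\Omega$. With $C_*=4C_2$, conditions \eqref{par} allow the right side to be absorbed. This proves \eqref{rate}.
\end{proof}

\section{Rigorous Analysis II: Failure of Synchronization}\label{S5}

Write $B_r=B(0,r)$.

\begin{thm}\label{fail}
There is a divergence-free field $W\in C_c^\infty(B_1)$ with the following property. Let $\Omega$ be a bounded $C^2$ domain, let $\nu>0$, and let $\Omega_0\subset\Omega$ be open. Suppose that $B(x_0,\varrho)\subset\Omega\setminus\Omega_0$. Then
\[
u(x)=\frac\nu\varrho\,W\Big(\frac{x-x_0}\varrho\Big)
\]
is a steady solution of \eqref{NSE} with $f=-\nu\Delta u$. For every $\mu\ge0$ and every orthogonal projection $I_H$ of $L^2(\Omega_0)^2$, including the identity, the set of $v_0$ for which $\|u-v(t)\|\to0$ is meagre in $L^2_\sigma$.
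\end{thm}

\begin{cor}\label{sharp}
Let $\Omega_0=\{d>\delta\}$ with $\delta\le\delta_0$. Fix $S,G_0>0$, and consider either of the following classes of flows, with its associated width $\delta_*$.
\begin{enumerate}
\item[(i)] Flows that eventually satisfy \eqref{Q1} and have $G\le G_0$. Here $\delta_*=(\lambda_1G_0)^{-1/2}$.
\item[(ii)] Flows that eventually satisfy $|u|\le Sd$ and $|\partial_tu|\le S^2d$ in the collar, and $|\curl f|\le S^2$ in $\Sigma_{R\delta}$. Here $\delta_*=(\nu/S)^{1/2}$.
\end{enumerate}
There are constants $c,C>0$, depending only on $\Omega$, for which the following holds. If $\delta\le c\delta_*$, then under \eqref{par} every flow in the class is recovered from every initial guess. If $\delta\ge C\delta_*$, then the class contains a steady flow that, for each $\mu$ and $I_H$, is recovered only from a meagre set of initial guesses.
\end{cor}

\begin{proof}
Let $\delta\le c\delta_*$. Remark \ref{force} gives \eqref{Q2} in both classes. In class (ii), the left side of \eqref{Q1} is at most $R(c^2+c^4)$. So Theorem \ref{main} applies when $c$ is small.

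Conversely, $\Sigma_\delta$ contains a disc of radius $\varrho=\delta/2$. The flow of Theorem \ref{fail} vanishes in the collar. It has $\|f\|=c_1\nu^2/\delta^2$ and $\|\curl f\|_\infty=c_2\nu^2/\delta^4$, with absolute constants $c_1$ and $c_2$. It therefore belongs to the class once $\delta\ge C\delta_*$.
\end{proof}

To prove Theorem \ref{fail}, we show that the instability of Theorem \ref{vortex} survives viscosity, walls and feedback. We use the following form of Hurwitz's theorem twice.

\begin{lem}\label{Hurwitz}
Let $T_n$ and $T$ be analytic families of compact operators on $\{\operatorname{Re}\lambda>0\}$, with $T_n\to T$ in norm, locally uniformly. Suppose that $I-T(\lambda)$ is invertible for some $\lambda$, but not for $\lambda=\lambda_0$. Then for all large $n$, $I-T_n(\lambda)$ has a nontrivial kernel for some $\lambda$ with $\operatorname{Re}\lambda>0$.
\end{lem}

\begin{proof}
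By the analytic Fredholm theorem, $I-T$ is invertible on a small circle around $\lambda_0$. So the inverses $(I-T_n)^{-1}$ are uniformly bounded on that circle for large $n$. Suppose they existed throughout the enclosed disc for infinitely many $n$. The maximum principle would then bound them at $\lambda_0$, and $I-T(\lambda_0)$ would be invertible.
\end{proof}

\begin{lem}\label{unstable}
There are a circular flow $U\in C_c^\infty(B_1)$ and a radius $R_*\ge1$ with the following property. Let $D\supset B_{R_*}$ be a bounded $C^2$ domain. Let $J$ be a bounded, nonnegative, self-adjoint operator on $L^2(D)^2$ whose values vanish on $B_{R_*}$. Then the problem
\begin{equation}\label{eig}
\lambda\phi-\Delta\phi+(U\cdot\nabla)\phi+(\phi\cdot\nabla)U+J\phi+\nabla\pi=0,\qquad\phi\in V(D),
\end{equation}
has a nonzero complex solution with $\operatorname{Re}\lambda>0$.
\end{lem}

\begin{proof}
\emph{Step 1: viscosity.} Rescale the flow $\bar u$ of Theorem \ref{vortex} so that it is supported in $B_1$. For $\sigma\ge0$, the operator $M_\sigma=\sigma\Delta-\bar u\cdot\nabla$ generates a contraction semigroup on $L^2_m$. The smooth, compactly supported functions in $L^2_m$ form a core for $M_0$, and $M_\sigma\to M_0$ on this core as $\sigma\to0$. By the Trotter--Kato theorem, the resolvents converge strongly, locally uniformly in $\{\operatorname{Re}\lambda>0\}$. Since $\eta\mapsto w[\eta]\cdot\nabla\bar\omega$ is compact, the operators
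\[
T_\sigma(\lambda)\eta=-(\lambda-M_\sigma)^{-1}\big(w[\eta]\cdot\nabla\bar\omega\big)
\]
converge in norm. Also $\|T_0(\lambda)\|\to0$ as $\lambda\to+\infty$.

Lemma \ref{Hurwitz} now gives $\sigma>0$, $\operatorname{Re}\lambda>0$ and a nonzero $\eta\in H^2\cap L^2_m$ such that
\[
\lambda\eta=\dv\big(\sigma\nabla\eta-\bar u\eta-\bar\omega\,w[\eta]\big).
\]
The field in parentheses is in $L^2$. Hence $\eta\in\dot H^{-1}$ and $\phi_0=w[\eta]\in H^3(\R^2)$. Set $U=\bar u/\sigma$ and $\lambda_0=\lambda/\sigma$. The field
\[
\lambda_0\phi_0-\Delta\phi_0+(U\cdot\nabla)\phi_0+(\phi_0\cdot\nabla)U
\]
is in $L^2$ and is curl-free. So $(\lambda_0,\phi_0)$ solves \eqref{eig} in $\R^2$ with $J=0$.

\emph{Step 2: walls and feedback.} If no radius $R_*$ works, there are pairs $(D_n,J_n)$, admissible for the radius $n$, for which \eqref{eig} has no unstable eigenvalue. For $z\in L^2(B_1)^2$ and $\operatorname{Re}\lambda>0$, the Lax--Milgram theorem gives a unique $\phi\in V(D_n)$ with
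\begin{equation}\label{LM}
\lambda(\phi,\xi)+(\nabla\phi,\nabla\xi)+(J_n\phi,\xi)=(U\otimes z+z\otimes U,\nabla\xi)\qquad(\xi\in V(D_n)).
\end{equation}
Put $T_n(\lambda)z=\phi|_{B_1}$. Define $T(\lambda)$ in the same way, using the divergence-free fields of $H^1(\R^2)$ and no feedback. Since $J_n\ge0$, both problems satisfy
\begin{equation}\label{unif}
\operatorname{Re}\lambda\,\|\phi\|^2+\tfrac12\|\nabla\phi\|^2\le2\|U\|_\infty^2\|z\|^2 .
\end{equation}
Both families are analytic and compact, and $\|T(\lambda)\|\to0$ as $\lambda\to+\infty$. The restriction $\phi_0|_{B_1}$ is a fixed point of $T(\lambda_0)$, and it is nonzero by \eqref{unif}.

Let $\lambda_n\to\lambda$ with $\operatorname{Re}\lambda>0$, and let $z_n\rightharpoonup z$. By \eqref{unif}, the corresponding solutions $\phi_n$ of \eqref{LM}, extended by zero, are bounded in $H^1(\R^2)$. A fixed compactly supported, divergence-free test field $\xi$ is admissible for large $n$, and then $(J_n\phi_n,\xi)=0$. Thus every weak limit of $\phi_n$ solves the problem in the plane. Uniqueness and Rellich's theorem give
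\[
T_n(\lambda_n)z_n\to T(\lambda)z\quad\text{strongly}.
\]
In the same way $T(\lambda_n)z_n\to T(\lambda)z$. The argument applies to all such sequences and their subsequences, so $T_n\to T$ in norm, locally uniformly.

By Lemma \ref{Hurwitz}, for large $n$ some $T_n(\lambda)$ with $\operatorname{Re}\lambda>0$ has a nonzero fixed point. The associated $\phi$ solves \eqref{eig}, which is a contradiction.
\end{proof}

Instability alone does not prevent solutions from leaving and later returning to $u$. We exclude this for generic data by a standard cone argument from invariant manifold theory (compare \cite{He}).

\begin{proof}[Proof of Theorem \ref{fail}]
Set $W(x)=R_*U(R_*x)$. The convective term of a circular flow is a gradient, so $u$ is steady with the stated force. After translation and scaling we may assume that $\nu=1$, $u=U$ and $B_{R_*}\subset\Omega\setminus\Omega_0$. Lemma \ref{unstable} then applies with $J=\mu I_H$.

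\emph{Step 1: linearization.} Let $\Phi_n(a)=v(n)-U$, where $v_0=U+a$. The system is autonomous, so $\Phi_n$ is the $n$th iterate of $\Phi_1$. Let $\Phi_n'(a)$ be the time-$n$ solution operator of \eqref{DA} linearized along $v$. For fixed $n$ and for $a,a_1,a_2$ in a bounded set, we claim that
\begin{equation}\label{lin}
\|\Phi_n(a_1)-\Phi_n(a_2)-\Phi_n'(a)(a_1-a_2)\|\le C'\big(\|a_1-a\|+\|a_2-a\|\big)\|a_1-a_2\| .
\end{equation}
Indeed, let $v_1$ and $v_2$ be the corresponding solutions. Their difference $h=v_1-v_2$ solves the equation linearized along $\bar v=(v_1+v_2)/2$. It therefore solves the equation linearized along $v$ with a source whose $L^2(0,n;V')$ norm is at most $2\|\bar v-v\|_{L^4L^4}\|h\|_{L^4L^4}$. The energy estimate and \eqref{ineq} bound differences of solutions in $L^4L^4$ by a constant times their initial distance. One more energy estimate gives \eqref{lin}.

\emph{Step 2: orbits that stay near $U$.} The operator $\Lambda=\Phi_1'(0)$ is compact. By Lemma \ref{unstable}, it has an eigenvalue outside the closed unit disc. Split $L^2_\sigma=E_+\oplus E_-$, where $E_+\ne\{0\}$ is the spectral subspace of all such eigenvalues. There are numbers $1<\alpha_-<\alpha_+$ and an equivalent norm $|z|=\max\{|z_+|,|z_-|\}$ for which
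\[
|\Lambda z_+|\ge\alpha_+|z_+|,\qquad |\Lambda z_-|\le\alpha_-|z_-| .
\]
By \eqref{lin}, $\Phi_1-\Lambda$ has Lipschitz constant at most $(\alpha_+-\alpha_-)/2$ on some ball $\{|z|\le\tau\}$. Define the closed sets
\[
\mathcal Z=\{a:|\Phi_n(a)|\le\tau\text{ for all }n\ge0\},\qquad \mathcal C=\{z:|z_+|\le|z_-|\}.
\]

Let $a_1,a_2\in\mathcal Z$, and suppose that $z=a_1-a_2$ satisfies $|z_+|\ge|z_-|$. Put $\alpha=(\alpha_++\alpha_-)/2>1$. The next difference $z'=\Phi_1(a_1)-\Phi_1(a_2)$ satisfies
\[
|z'_+|\ge\alpha|z_+|\ge|z'_-| .
\]
Iterating contradicts boundedness unless $z=0$. Hence $\mathcal Z-\mathcal Z\subset\mathcal C$.

\emph{Step 3: category.} If $\|v(t)-U\|\to0$, then $a$ belongs to one of the closed sets $\Phi_n^{-1}(\mathcal Z)$, $n\ge1$. It remains to show that each of them has empty interior.

Otherwise one of them has an interior point $a$, which we may take in the dense subspace $V$. All difference quotients of $\Phi_n$ at $a$ with small increments lie in $\mathcal C$. By \eqref{lin}, so does the range of $\Phi_n'(a)$. Since $\mathcal C$ is closed and is not the whole space, this range is not dense. Thus $\Phi_n'(a)^*z_0=0$ for some $z_0\neq0$.

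Let $z$ solve the adjoint linearized equation, with time reversed and $z(0)=z_0$. Then $z(n)=0$. Since $a\in V$, we have $v\in L^2(0,n;H^2)\subset L^2(0,n;L^\infty)$. The solution $z$ is therefore strong for $t>0$, and
\[
\|\partial_tz+Az\|\le2\|v(n-t)\|_{L^\infty}\|\nabla z\|+\mu\|z\| .
\]
Proposition \ref{BU} shows that $z$ vanishes on $[t,n]$ for every $t>0$. By continuity $z_0=0$, which is a contradiction.
\end{proof}

\section{Discussion}\label{S6}

Fang and Pakzad explain their computations by the idea that the wall layer is governed by the flow outside it. Proposition \ref{layer} proves a version of this idea. Behind a quiet collar, a thin and weakly forced layer cannot sustain an active flow, even by gathering energy from a long stretch of wall. Proposition \ref{bulk} shows that the bulk then obeys bounds of the same order as in the periodic problem, up to logarithms. Together they give the viscous length $(\nu/S)^{1/2}$ as the admissible width in class (ii) of Corollary \ref{sharp}. This is $\nu^{1/2}$ for bounded shear, and $\nu^{3/4}$ for the shear $S\sim\nu^{-1/2}$ of a Prandtl layer.

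Several questions remain. Condition \eqref{Q1} concerns the true velocity in the observed collar, and we have not replaced it by a condition on finitely many cell averages. The force in Theorem \ref{fail} is known exactly to the algorithm, but it acts inside the unobserved layer. The example therefore shows that \eqref{Q2} cannot be dropped and has the right scaling. It does not show that \eqref{Q1} is needed separately, nor that the logarithms in \eqref{par} are needed.

Finally, for completely arbitrary flows of Grashof number $G$, Theorems \ref{main}(A) and \ref{fail} place the critical width between the orders $G^{-1}$ and $G^{-1/2}$. Corollary \ref{sharp} shows that any example lowering the upper exponent must have a collar that is not quiet.

\end{document}
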